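\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Un}{\mathsf{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}[1]{\langle #1\rangle}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\huge The worst-case memory of control under nested signal temporal logic specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Controllers for nested signal temporal logic (STL) tasks store start times and deadlines that are updated online. We determine, formula by formula, how much has to be stored. We consider bounded continuous-time STL with closed rational intervals and arbitrary nesting, and treat a negated predicate as a separate predicate. To each formula we attach a computable number $d\in\mathbb N\cup\{\infty\}$, its timer dimension. It is the least number of event-triggered timers that decide the formula on finitely switching signals. We then consider disturbed nonlinear plants under sampled state feedback, whose predicate values vary at a bounded rate and on which the task can be enforced with margin $\eps$. If $d$ is finite, enforcing the task takes $\Theta(\eps^{-\max\{d-1,0\}})$ memory states in the worst case over such plants, whereas monitoring it takes $\Theta(\eps^{-d})$. If $d$ is infinite, both take $2^{\Theta(1/\eps)}$ states. In particular, a number of time-varying feedback laws independent of $\eps$ suffices on all these plants if and only if $d\le1$. Every value of $d$ occurs at nesting depth at most two.
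\end{abstract}

\section{Introduction}

Signal temporal logic (STL) \cite{mn04} expresses timed requirements on continuous trajectories and is widely used to specify robotic tasks. Controllers for such tasks have been obtained from mixed-integer programs \cite{raman}, reachability analysis \cite{chen}, and time-varying control barrier functions (CBFs) \cite{ld19}. Without nesting, all time windows are known in advance. With nesting, a window can open at a time that depends on the trajectory, and the controller may have to remember that time.

Yu, Tan, and Dimarogonas \cite{ytd} address this with a tree of reachable sets. Its nodes carry start times, which an event-triggered rule fixes online and which determine when each CBF is active. Later work gives necessary and sufficient conditions in terms of free timing parameters \cite{rd26} and treats disturbances \cite{peng}. The architecture of \cite{ytd} raises a basic question. For which formulas can finitely many stored times be enough, how many are needed, and could a different kind of memory do better?

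Partial answers come from automata theory. Formulas without singleton intervals have nondeterministic timed automata \cite{afh,ylb}, but these guess the future, which a controller facing disturbances cannot do. Some formulas have no deterministic timed automaton \cite{mnp05}, and deterministic constructions such as \cite{mnp07} assume a bound on how often the signal switches. A memory bound for one discrete-time monitoring architecture is stated in \cite{damera}. The closest general result is due to Colcombet, Fijalkow, and Horn \cite{cfh}: on graphs of finite degree, the memory needed for a safety objective is the size of the largest antichain of its residuals. That theorem does not say how large these antichains are for a continuous-time formula, or how they grow as the tolerance shrinks.

In this work, we answer the question for every bounded negation-free formula with closed rational intervals. The contributions are the following. 1) We define the \emph{timer dimension} $d$ of a formula, show that it is computable, and prove that it is the least number of event-triggered timers that decide the formula on finitely switching signals. 2) We determine the number of memory states needed at tolerance $\eps$, with no restriction on how the memory is updated:
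\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|cc}
 & monitor & controller\\ \hline
$d=0$ & $\Theta(1)$ & $\Theta(1)$\\
$1\le d<\infty$ & $\Theta(\eps^{-d})$ & $\Theta(\eps^{-(d-1)})$\\
$d=\infty$ & $2^{\Theta(1/\eps)}$ & $2^{\Theta(1/\eps)}$
\end{tabular}
\end{center}
Here predicate values vary at a bounded rate, and the last column is a worst case over disturbed, sampled plants. For $1\le d<\infty$, state feedback thus saves exactly one timer. 3) We evaluate $d$ on standard tasks. The running example of \cite{ytd} has $d=2$, and its five-part benchmark has $d=1$. Changing one time bound in a depth-two formula can raise $d$ from $1$ to $\infty$.

Several tools are borrowed. Folding a bounded horizon onto one time unit is due to Ouaknine, Rabinovich, and Worrell \cite{orw}. Describing a residual by the times that cannot be moved follows the use of supports in \cite{bl12,clp}. The passage between antichains and strategies adapts \cite{cfh}. A similar gap between logarithmic and linear space is known for sliding-window algorithms \cite{ghl}. The main new step is the description of the inclusion order on STL residuals in Lemmas~\ref{lem:order} and~\ref{lem:chain}, which yields the controller exponent.

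Sec.~II formulates the problem and Sec.~III solves it. Sec.~IV contains the case studies, and Sec.~V concludes.

\section{Preliminaries and Problem Formulation}

\textbf{Notation.} Let $\mathbb N=\{0,1,\dots\}$. The \emph{phase} of a time $t$ is $\ph t=t-\lfloor t\rfloor$. We set $\dist(s,\emptyset)=\infty$. A family of sets is a \emph{chain} if any two members are comparable under inclusion, and an \emph{antichain} if no two distinct members are.

\subsection{Signal temporal logic}

Formulas over predicates $\mu_1,\dots,\mu_k$ are given by
\begin{equation}\label{eq:syntax}
\begin{aligned}
\varphi::={}&\top\mid\mu_i\mid\varphi_1\wedge\varphi_2\mid\varphi_1\vee\varphi_2\\
&\mid\varphi_1\Un_{[a,b]}\varphi_2\mid\F_{[a,b]}\varphi\mid\G_{[a,b]}\varphi,
\end{aligned}
\end{equation}
with rational $0\le a\le b$. We choose the time unit so that all bounds are integers. Fix $\varphi$ and an integer $H$ larger than the sum of the upper bounds along each branch of its syntax tree. All constants below depend only on $\varphi$ and $H$.

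A \emph{signal} is a tuple $\sigma=(\sigma_1,\dots,\sigma_k)$ of closed subsets of $[0,H]$. Set operations on signals are componentwise. The \emph{label} at time $s$ is $\{i:s\in\sigma_i\}$. A signal is \emph{simple} if each $\sigma_i$ is a finite union of intervals, possibly single points. Its \emph{endpoints} are those of the connected components of the $\sigma_i$. It lies \emph{on the grid} $\mathbb Z/m$ if all its endpoints are multiples of $1/m$.

We write $(\sigma,s)\models\mu_i$ if $s\in\sigma_i$. The formula $\F_{[a,b]}\psi$ holds at $s$ if $\psi$ holds somewhere in $s+[a,b]$, and $\G_{[a,b]}\psi$ holds at $s$ if $\psi$ holds throughout that interval. The formula $\psi_1\Un_{[a,b]}\psi_2$ holds at $s$ if $\psi_2$ holds at some $s'\in s+[a,b]$ and $\psi_1$ holds on $[s,s']$. We abbreviate $(\sigma,0)\models\varphi$ by $\sigma\models\varphi$.

A continuous $y:[0,H]\to\mathbb R^k$ defines the signal $[y]$ with $[y]_i=\{s:y_i(s)\ge0\}$. It \emph{satisfies} $\varphi$ if $[y]\models\varphi$. It does so \emph{with margin} $\eps$ if $[y-\eps]\models\varphi$, where $\eps$ is subtracted from every component. This corresponds to the usual robust semantics \cite{fp09}.

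\begin{remark}[Negation]\label{rem:neg}
As in the tree construction of \cite{ytd}, the negation of a predicate $g\ge0$ is represented by the predicate $-g\ge0$. Our upper bounds then apply to all formulas in positive normal form. Our lower bounds choose the $k$ predicate functions freely. They do not account for relations between predicates, such as the one present when both polarities of a predicate occur.
\end{remark}

A \emph{warp} is an increasing homeomorphism $\pi$ of $\mathbb R$ with $\pi(0)=0$ and $\pi(s+1)=\pi(s)+1$. Warps act on times, phases, signals, and sets of signals. Every increasing bijection between finite subsets of $(0,1)$ extends to a warp. A warp is \emph{supported} in a set of phases if it fixes all other phases.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] If $\sigma\models\varphi$ and $\sigma\subseteq\sigma'$, then $\sigma'\models\varphi$.
\item[(b)] Suppose $\sigma^n\models\varphi$ for all $n$, and each $\sigma_i$ contains all limits, along subsequences, of points $s_n\in\sigma_i^n$. Then $\sigma\models\varphi$.
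\item[(c)] For every warp $\pi$, $\pi\sigma\models\varphi$ if and only if $\sigma\models\varphi$.
\end{itemize}
\end{lemma}

\begin{proof}
All parts are structural inductions. Part (a) uses the absence of negation, and (c) uses $\pi(s+[a,b])=\pi s+[a,b]$. For (b), we show that if $(\sigma^n,s_n)\models\psi$ and $s_n\to s$ along a subsequence, then $(\sigma,s)\models\psi$. Predicates and conjunctions are immediate. For a disjunction, pass to a subsequence using one disjunct. For $\G_{[a,b]}$, consider $s_n+c$ for each $c\in[a,b]$. For $\F$ and $\Un$, pass to a subsequence on which the witnesses $s_n'$ converge to some $s'$. Every point of $[s,s']$ is then a limit of points of $[s_n,s_n']$.
\end{proof}

\subsection{Plants, controllers, and monitors}

Consider
\begin{equation}\label{eq:sys}
\dot x=f(x,u,w),\qquad x\in\mathbb R^{n_x},
\end{equation}
where $f$ is locally Lipschitz. The input $u$ and the disturbance $w$ are measurable and take values in given nonempty compact sets. Throughout, $0<\eps\le1$.

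\begin{definition}[$\eps$-plant]
An \emph{$\eps$-plant} consists of a system \eqref{eq:sys} of any dimension, an initial state $x_0$, continuous predicate functions $g=(g_1,\dots,g_k)$, and sampling instants $0=t_0<\dots<t_\ell=H$ with gaps at most $\eps/3$. We require that every trajectory from $x_0$ exists on $[0,H]$ and that each $g_i(x(\cdot))$ is $1$-Lipschitz along it.
\end{definition}

Any other Lipschitz constant can be absorbed by rescaling $g$ and $\eps$.

A \emph{controller} has a set $Z$ of memory states and an initial state $z_0$. At time $t_j$ it maps $(j,x(t_j),z_j)$ to an input segment on $[t_j,t_{j+1})$ and a new state $z_{j+1}$. This map is arbitrary. Thus time and the current plant state are free, and the controller switches among $|Z|$ time-varying feedback laws. It \emph{enforces} $\varphi$ (with margin $\eps$) if $g(x(\cdot))$ satisfies $\varphi$ (with margin $\eps$) for every disturbance.

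A \emph{monitor} samples a function $y$ at finitely many fixed instants of its own choice. It updates its memory by an arbitrary map $(j,y(t_j),z_j)\mapsto z_{j+1}$, and its final state determines a verdict.

\begin{definition}[Memory]
The number $N_c(\eps)$ is the least $N$ with the following property: on every $\eps$-plant where some controller, with unrestricted memory, enforces $\varphi$ with margin $\eps$, some controller with at most $N$ states enforces $\varphi$.

The number $N_m(\eps)$ is the least number of states of a monitor that, among functions with $1$-Lipschitz components, accepts those satisfying $\varphi$ with margin $\eps$ and rejects those violating $\varphi$.
\end{definition}

\subsection{Event-triggered timers}

The next definition abstracts the online update of start times in \cite{ytd}. Its events are generated by the predicates, and it allows a stored time to be overwritten any number of times.

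\begin{definition}[Timer scheme]
A \emph{scheme with $r$ timers} has finitely many modes and $r$ registers, initially $0$, and reads a simple signal. An \emph{event} is a time $e\in[0,H]$ that is an integer, is an endpoint of the signal, or has the same phase as a register. At an event, the available data are the mode, $\lfloor e\rfloor$, the labels at and immediately after $e$, and the order relations among $0$, $\ph e$, and the phases of the registers. From these data the scheme selects a new mode and a set of registers to overwrite with $e$. At $e=H$ it selects a verdict. It is \emph{exact} if it accepts precisely the simple signals satisfying $\varphi$.
\end{definition}

\subsection{Problem formulation}

\begin{problem}\label{prob}
Given $\varphi$ in \eqref{eq:syntax}, find the least number of timers of an exact scheme, and determine the growth of $N_c(\eps)$ and $N_m(\eps)$ as $\eps\to0$.
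\end{problem}

\section{Solving the Memory Problem}

Sec.~III-A defines the timer dimension. Secs.~III-B to III-D describe the order and the number of the obligations that a past trajectory can leave behind. Sec.~III-E treats timer schemes, Sec.~III-F constructs the controller, and Sec.~III-G proves the memory theorem. Sec.~III-H discusses computation.

\subsection{Residuals and the timer dimension}

A \emph{history} at $t\in[0,H]$ is a simple signal $p$ contained in $[0,t]$. A \emph{future} at $t$ is a simple signal $v$ contained in $[t,H]$. The \emph{residual} of $p$ is
\[
R_t(p)=\{v\text{ a future at }t:\ p\cup v\models\varphi\}.
\]
A residual is always taken together with its time $t$. By Lemma~\ref{lem:basic}(c), $\pi R_t(p)=R_{\pi t}(\pi p)$. Residuals related by a warp lie in the same \emph{orbit}.

We call the phases $0$ and $\ph t$ \emph{marked}. The \emph{switching phases} of $p$ are the unmarked phases of its endpoints.

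\begin{definition}[Timer dimension]
An unmarked phase $s$ is \emph{critical} for a residual $R$ at $t$ if every neighborhood of $s$ supports a warp that fixes $t$ and changes $R$. Let $\crit R$ be the set of critical phases. The \emph{timer dimension} of $\varphi$ is
\[
d=\sup_{t,p}|\crit R_t(p)|.
\]
\end{definition}

Conjugating warps shows that $\crit\pi R=\pi\crit R$. The critical phases of a history are those of its residual.

\begin{lemma}\label{lem:support}
Let $R=R_t(p)$.
\begin{itemize}
\item[(a)] If $S$ is a finite set of phases and every warp fixing $t$ and $S$ preserves $R$, then $\crit R\subseteq S$. In particular, critical phases are switching phases.
\item[(b)] Let $s$ be a switching phase, and let $J\subseteq(0,1)$ be the largest open interval around $s$ with no other switching or marked phase. For $\alpha\in J$, let $p[\alpha]$ be $p$ with all endpoints of phase $s$ moved to phase $\alpha$. The residuals $R_t(p[\alpha])$ are pairwise distinct if $s$ is critical, and all equal otherwise.
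\item[(c)] Every warp fixing $t$ and $\crit R$ preserves $R$.
\item[(d)] A residual is determined by its time, its orbit, and its critical set.
\end{itemize}
\end{lemma}

\begin{proof}
(a) An unmarked phase outside $S$ has a neighborhood that avoids $S$ and the marked phases, so it is not critical. A warp fixing $t$ and all switching phases fixes $p$.

(b) Warps supported in $J$ act transitively on the pairs $\alpha<\beta$ in $J$, and $\pi p[\alpha]=p[\pi\alpha]$. Hence the residuals are all equal or all distinct. In the first case every such warp preserves $R$. In the second, every such warp that moves $s$ changes $R$.

(c) The history $\pi p$ depends only on the images of the switching phases. As $\pi$ ranges over the warps fixing $t$ and $\crit R$, these image vectors form a convex set. At each point of this set, $\crit\pi R=\crit R$. Each remaining switching phase therefore has a neighborhood such that all warps supported there preserve $\pi R$. Products of these warps reach all nearby image vectors. The residual is thus locally constant on a convex set, and hence constant.

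(d) If $R'=\pi R$ has the same time and critical set as $R$, then the increasing map $\pi$ fixes $t$ and each critical phase. Apply (c).
\end{proof}

\begin{remark}\label{rem:upper}
Suppose $R_t(p)$ is determined by $t$, by data that warps leave unchanged, and by $r$ times that move with $p$ under warps. Then Lemma~\ref{lem:support}(a) gives $|\crit R_t(p)|\le r$.
\end{remark}

\subsection{The order between residuals}

A controller can safely act as if its residual were smaller than it is. Its memory therefore depends on the inclusions between residuals. The first lemma shows that a small loss at one critical phase cannot be compensated by small gains at the others.

\begin{lemma}\label{lem:order}
Let $s_1,\dots,s_r$ be distinct critical phases of a history $p$ at $t$. Choose disjoint open intervals $I_j\ni s_j$ in $(0,1)$ containing no other switching or marked phase. For $\theta\in\prod_jI_j$, let $p(\theta)$ be $p$ with each $s_j$ moved to $\theta_j$. There are signs $e_j\in\{-1,1\}$ such that
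\[
R_t(p(\theta))\subseteq R_t(p(\theta'))\ \Longrightarrow\ e_j\theta_j\le e_j\theta_j'\ \text{ for all }j.
\]
\end{lemma}

\begin{proof}
Warps supported in $\bigcup_jI_j$ show that the inclusion depends only on the sign vector of $\theta'-\theta$. Suppose that it holds and $\theta_j\ne\theta_j'$. For all $i\ne j$, let $\theta_i'$ tend to $\theta_i$ without changing the signs. By Lemma~\ref{lem:basic}(b), the inclusion persists in the limit. It therefore holds for the sign vector in which only the $j$th entry is kept.

If this happened with both signs in position $j$, then moving $s_j$ alone would leave the residual unchanged, contrary to Lemma~\ref{lem:support}(b). So at most one nonzero sign occurs in position $j$. Let $e_j$ be that sign, or $1$ if there is none.
\end{proof}

The second lemma shows that, when the number of critical phases is maximal, each of them has a favorable direction.

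\begin{lemma}\label{lem:chain}
Let $1\le d<\infty$, let $R$ be a residual at $t$ with $d$ critical phases, and let $s$ be one of them. If a warp $\pi$ fixes $t$ and the other critical phases, then $R$ and $\pi R$ are comparable.
\end{lemma}

\begin{proof}
Write $R=R_t(p)$, and take $J$ and $p[\cdot]$ from Lemma~\ref{lem:support}(b). For $\alpha\le\beta$ in $J$, form $p[\alpha,\beta]$ by moving the left endpoints of phase $s$ to phase $\alpha$ and the right endpoints of phase $s$ to phase $\beta$. An isolated point is an endpoint of both kinds. Then
\begin{equation}\label{eq:split}
p[\alpha,\alpha]=p[\alpha],\qquad p[\alpha]\cup p[\beta]\subseteq p[\alpha,\beta].
\end{equation}

\emph{Step 1: The other critical phases survive the splitting.} Let $s_1\ne s$ be critical. Take a warp $\pi_1$ that moves $s_1$ and is supported in a small neighborhood of it. By Lemma~\ref{lem:support}(b), some future is accepted after one of $p$ and $\pi_1p$ and rejected after the other. Replace $p$ by $p[\alpha,\beta]$ with $\alpha<s<\beta$. This history contains $p$ and tends to $p$ as $\alpha,\beta\to s$. Acceptance persists by Lemma~\ref{lem:basic}(a). Rejection persists for $\alpha,\beta$ close to $s$ by Lemma~\ref{lem:basic}(b). Hence $s_1$ is critical for $p[\alpha,\beta]$, again by Lemma~\ref{lem:support}(b). Fix $\alpha<s<\beta$ for which this holds for all $d-1$ choices of $s_1$.

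\emph{Step 2: Small moves of $s$ give comparable residuals.} No history has $d+1$ critical phases, so one of $\alpha,\beta$ is not critical for $p[\alpha,\beta]$. Suppose it is $\beta$. Then $R_t(p[\alpha,\beta'])=R_t(p[\alpha,\beta])$ for $\alpha<\beta'\le\beta$. This is Lemma~\ref{lem:support}(b) if $\beta$ is a switching phase, and is trivial otherwise. Letting $\beta'\downarrow\alpha$ and using \eqref{eq:split} and Lemma~\ref{lem:basic}, we get
\[
R_t(p[\beta])\subseteq R_t(p[\alpha,\beta])\subseteq R_t(p[\alpha]).
\]
If instead $\alpha$ is not critical, letting $\alpha'\uparrow\beta$ gives $R_t(p[\alpha])\subseteq R_t(p[\beta])$. Warps supported in $J$ carry this comparability to every pair of points of $J$.

\emph{Step 3: General $\pi$.} If $\pi s=s$, then $\pi R=R$. Otherwise choose $\pi_2$ supported in $J$ that moves $s$ in the same direction as $\pi$ does. By Step 2, $R$ and $\pi_2R$ are comparable. The phases $\pi_2s$ and $\pi s$ lie in the same gap between critical and marked phases. So some $\pi_3$ fixes $t$ and $\crit R$ and maps $\pi_2s$ to $\pi s$. Lemma~\ref{lem:support}(c) gives $\pi_3R=R$ and $\pi_3\pi_2R=\pi R$, which proves the claim.
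\end{proof}

\subsection{A finite description of residuals}

We use the folding of \cite{orw}. A \emph{raw signal} is a tuple of finite unions of intervals in $[0,H]$, not necessarily closed. Let $\Gamma$ be the set of subsets of $\{1,\dots,k\}\times\{0,\dots,H\}$. The \emph{fold} of $\sigma$ is the step function
\[
\tilde\sigma:[0,1)\to\Gamma,\qquad \tilde\sigma(\theta)=\{(i,j):j+\theta\in\sigma_i\}.
\]
A \emph{piece} is an interval carrying a $\Gamma$-valued function with finitely many steps, where a step may be a single point. Two pieces are \emph{isomorphic} if an increasing bijection between them preserves the values.

\begin{lemma}\label{lem:fold}
One can compute a finite monoid $M$, a subset $M_\varphi\subseteq M$, and a map $h$ from pieces to $M$ with the following properties. Isomorphic pieces have the same value. If a piece is cut in two, its value is the product of the values of the parts. The closure of a raw signal $\sigma$ satisfies $\varphi$ if and only if $h(\tilde\sigma)\in M_\varphi$.
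\end{lemma}

\begin{proof}
Represent a time by its integer part and its phase. Times are then ordered lexicographically, and adding an integer changes only the integer part. A quantifier over times becomes a finite disjunction or conjunction of quantifiers over phases. Closure is definable from the order. Hence satisfaction of $\varphi$ by the closure of $\sigma$ is expressed by a first-order sentence about the labeled linear order $\tilde\sigma$. Let $q$ be its quantifier rank.

Labeled linear orders have finitely many first-order types of rank $q$, and the type of an ordered sum is determined by the types of its summands. This is the standard Ehrenfeucht--Fra\"iss\'e composition theorem \cite{rosenstein}. Let $h$ assign the type, let $M$ be the monoid generated by the types of labeled points and constantly labeled open intervals, and let $M_\varphi$ consist of the types satisfying the sentence. Every finite sum of generators is isomorphic to a finite union of real intervals with rational endpoints. Its type is computable by quantifier elimination for dense orders, and so $M$, $M_\varphi$, and $h$ are computable.
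\end{proof}

\begin{lemma}\label{lem:finite}
There is an integer $C\ge1$ such that:
\begin{itemize}
\item[(a)] For each $r\in\mathbb N$, the residuals with at most $r$ critical phases form finitely many orbits.
\item[(b)] For each integer $1\le r\le d$, some history has at least $r$ critical phases and at most $Cr$ switching phases.
\item[(c)] The value $d\in\mathbb N\cup\{\infty\}$ is computable from $\varphi$.
\item[(d)] Let $t$ and two histories $p,p'$ at $t$ lie on $\mathbb Z/m$. If $R_t(p)\setminus R_t(p')$ is nonempty, it contains a future on $\mathbb Z/(Cm)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The critical and marked phases of $p$ cut $[0,1)$ into points and open gaps. The \emph{profile} of $p$ records $\lfloor t\rfloor$, the number of these points, which of them is $\ph t$, and the value of $\tilde p$ at each. For each gap $J$, it also records the values of $\tilde p$ near the two ends of $J$, and $h((\tilde p\cup c)|_J)$ for every constant $c\in\Gamma$. Warps preserve profiles, and there are finitely many profiles with at most $r$ critical phases.

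Let $p,p'$ have the same profile. After a warp, they have the same time and the same critical set. We show that their residuals are then equal. Fix a future $v$. In each gap $J$, choose an open subinterval $I$ on which $\tilde v$ is a constant $c$. By Lemma~\ref{lem:support}(c), we may warp $p$ and $p'$ separately, without changing their residuals, so that all their switching phases in each $J$ lie in the corresponding $I$. Now $\tilde p\cup\tilde v$ and $\tilde p'\cup\tilde v$ agree outside the intervals $I$. On $I$ they are isomorphic to $(\tilde p\cup c)|_J$ and $(\tilde p'\cup c)|_J$, which have equal values under $h$. By Lemma~\ref{lem:fold}, $v$ belongs to both residuals or to neither.

(b) We encode histories by words. Put $E(\theta)=\{j:j+\theta\in[t,H]\}$. The folds of raw futures are exactly the step functions with $\tilde v(\theta)\subseteq\{1,\dots,k\}\times E(\theta)$. Let $0=s_0<\dots<s_n$ be the marked and switching phases. Cut $[0,1)$ at the midpoints between them into half-open blocks $B_0,\dots,B_n$. The letter of $B_i$ records $\lfloor t\rfloor$, whether $s_i$ is marked, and the values of $(\tilde p,E)$ before, at, and after $s_i$ within the block.

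The code words of all histories form a computable regular language $\mathcal L$. Indeed, a finite automaton can check that adjacent letters agree, that unmarked positions are switches, that $E$ changes correctly, and that the signal is closed and contained in $[0,t]$. Closedness at integer times only requires comparing the last letter with the first.

Let $O_i\subseteq M$ be the set of values $h((\tilde p\cup\tilde v)|_{B_i})$ over all raw futures $v$. For unmarked $s_i$, obtain $p'$ by moving $s_i$ to the right within $B_i$, and let $O_i'\subseteq M^2$ be the set of pairs
\[
\big(h((\tilde p\cup\tilde v)|_{B_i}),\ h((\tilde p'\cup\tilde v)|_{B_i})\big).
\]
Both sets depend only on the letter. They are computable: on an open interval where $\tilde p,\tilde p',E$ are constant, the attainable pairs are alternating products of finitely many interval and point values in the finite monoid $M^2$.

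A raw future can be chosen independently on each block, and its closure is a future. By Lemmas~\ref{lem:support}(b) and~\ref{lem:fold}, an unmarked $s_i$ is therefore critical if and only if there are
\[
\lambda\in O_0\cdots O_{i-1},\quad(o,o')\in O_i',\quad\nu\in O_{i+1}\cdots O_n
\]
such that exactly one of $\lambda o\nu$ and $\lambda o'\nu$ lies in $M_\varphi$.

Let $M'$ be the product of the monoid of subsets of $M$ and a finite monoid recognizing $\mathcal L$. Let $\eta$ be the resulting morphism from words to $M'$. Membership in $\mathcal L$ depends only on the image under $\eta$. Whether a position is critical depends only on its letter and on the images of the words before and after it.

Take a code word and select $r$ critical positions. Replace each of the $r+1$ remaining factors by a shortest word with the same image. Such a word has length less than $|M'|$, since its prefixes have distinct images. The result is a code word of length at most $r+(r+1)|M'|$ in which the selected positions are still critical. This proves (b) for $C\ge2|M'|+1$.

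(c) Suppose a code word has more than $|M'|^2$ critical positions. Cut it just before each of them. Two cuts give the same pair of prefix and suffix images. So the word factors as $w_1w_2w_3$, where $w_2$ starts at a critical position, $\eta(w_1w_2)=\eta(w_1)$, and $\eta(w_2w_3)=\eta(w_3)$. For every $n\ge1$, the word $w_1w_2^nw_3$ lies in $\mathcal L$, and the first position of each copy of $w_2$ is critical. Hence $d>|M'|^2$ implies $d=\infty$. By the proof of (b), inspecting the words of length at most $C(|M'|^2+1)$ determines $d$.

(d) Take $v\in R_t(p)\setminus R_t(p')$. On each open grid cell of $[0,1)$, the functions $\tilde p,\tilde p',E$ are constant, and $\tilde v$ is an alternating sequence of open intervals and points. If there are more than $|M|^2$ points, then two initial segments ending in a point give the same pair of $h$-values for $\tilde p\cup\tilde v$ and $\tilde p'\cup\tilde v$. Delete the part between them and repeat. For $C>|M|^2$, the remaining points can be placed on $\mathbb Z/(Cm)$ inside the cell. Neither $h$-value has changed. After doing this in every cell, take the closure of the resulting raw future.
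\end{proof}

\subsection{Counting residuals on a grid}

For a grid time $t$, let $\mathcal R_m(t)$ be the set of residuals of histories at $t$ that lie on $\mathbb Z/m$.

\begin{proposition}\label{prop:count}
\begin{itemize}
\item[(a)] Always $|\mathcal R_m(t)|\le2^{k(2Hm+1)}$. If $d<\infty$, then $|\mathcal R_m(t)|=O(m^d)$, and $\mathcal R_m(t)$ can be partitioned into $O(m^{\max\{d-1,0\}})$ chains.
\item[(b)] There is a constant $C'$ such that the following holds for all integers $1\le r\le d$, $n\ge2$, and $m\ge C'rn$. At some grid time $t\ge5/m$ there are $n^r$ histories on $\mathbb Z/m$ that agree on $[0,2/m]\cup[t-2/m,t]$ and have distinct residuals. At least $n^{r-1}/r$ of these residuals form an antichain.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The first bound counts labelings of grid points and cells. Let $d<\infty$. By Lemmas~\ref{lem:support} and~\ref{lem:finite}(a), a member of $\mathcal R_m(t)$ is determined by one of finitely many orbits and at most $d$ grid phases. This gives the second bound and settles $d=0$.

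For $d\ge1$, use a singleton chain for each of the $O(m^{d-1})$ residuals with fewer than $d$ critical phases. Group the others by their orbit and their $d-1$ smallest critical phases. There are $O(m^{d-1})$ groups. Two members of a group are related by a warp that fixes $t$ and these $d-1$ phases. By Lemma~\ref{lem:chain}, each group is a chain.

(b) Take the history from Lemma~\ref{lem:finite}(b). It has at most $Cr+2$ switching and marked phases. Choose $C'$ so that $m\ge(Cr+2)(n+3)$. A warp then places these phases on the grid, cyclically at least $n+3$ steps apart. A history at time $0$ has no switching phase, so $t>0$ and hence $t\ge5/m$.

Let each of $r$ critical phases range over $n$ consecutive grid points, starting at its current position. The resulting histories $p(\theta)$ agree within two steps of the marked phases. Their residuals are distinct by Lemma~\ref{lem:order}. By the same lemma, every level set of $\sum_je_j\theta_j$ gives an antichain. There are at most $rn$ level sets.
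\end{proof}

\subsection{Online update of the timers}

\begin{theorem}\label{thm:timers}
Let $\varphi$ be as in \eqref{eq:syntax}, with integer bounds, and let $r\in\mathbb N$. An exact scheme with $r$ timers exists if and only if $r\ge d$.
\end{theorem}

\begin{proof}
\emph{Necessity.} On a signal on $\mathbb Z/m$, all registers hold grid times. The scheme thus has $O(m^r)$ possible configurations just before time $t$. The histories of Proposition~\ref{prop:count}(b) agree near $t$, and a future changes nothing before $t$. Since their residuals are distinct, an exact scheme must reach distinct configurations on them. For each integer $1\le r'\le d$ there are $\Omega(m^{r'})$ such histories. Hence $r\ge d$.

\emph{Sufficiency.} Let $d<\infty$. For a simple signal $\sigma$, write $R^t=R_t(\sigma\cap[0,t])$. For $t'<t$,
\begin{equation}\label{eq:update}
R^t=\{v\text{ a future at }t:\ (\sigma\cap[t',t])\cup v\in R^{t'}\}.
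\end{equation}
We maintain the following invariant. Strictly between consecutive events, all $R^t$ lie in one orbit and have the same critical set $S$. The mode records this orbit, the current label, and, for each element of $S$, a register with that phase. By Lemma~\ref{lem:finite}(a), finitely many modes suffice.

Call a phase \emph{special} if it is $0$ or the phase of an endpoint of $\sigma$. By induction, every event has a special phase. Let $e<H$ be an event and $e^+$ the next time with a special phase. Warps supported in the phases of $(e,e^+)$ fix $\sigma$ and act transitively on this interval. So the residuals $R^t$, $e<t<e^+$, lie in one orbit and share a critical set $S^+$.

We first show that the scheme can record this orbit and $S^+$. If $e=0$, then $S^+$ is empty, and the labels at and just after $0$ determine the orbit. If $e>0$, take $t'$ just before $e$ and $t$ just after it. A warp fixing $S,t',e,t$ preserves $R^{t'}$ by Lemma~\ref{lem:support}(c), and hence preserves $R^t$ by \eqref{eq:update}. Lemma~\ref{lem:support}(a) gives $S^+\subseteq S\cup\{\ph{t'},\ph e\}$. Since $t'$ can vary,
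\[
S^+\subseteq S\cup\{\ph e\}.
\]

Suppose two runs present the same data at an event, and choose $t',t$ close enough to the event in each. Some warp carries $S,t',e,t$ of the first run to those of the second. It carries $R^{t'}$ to its counterpart by Lemma~\ref{lem:support}(d), and then $R^t$ to its counterpart by \eqref{eq:update}. The available data therefore determine the new orbit and which elements of $S\cup\{\ph e\}$ form $S^+$. If $\ph e\in S^+\setminus S$, at most $d-1$ old registers are still needed, so one can be overwritten with $e$.

We next check the invariant up to the following event $e'\ge e^+$. Fix $t'\in(e,e^+)$. The interval $(t',e')$ contains no integer, no endpoint, and no time with a phase in $S^+$. A warp $\pi$ supported in its phases preserves $R^{t'}$ and maps $\sigma\cap[t',t]$ to $\sigma\cap[t',\pi t]$ for $t\in(t',e')$. By \eqref{eq:update}, it maps $R^t$ to $R^{\pi t}$. So the orbit and the critical set stay constant until $e'$.

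Finally, for $t'$ just before $H$, we have $\sigma\models\varphi$ if and only if $\sigma\cap[t',H]\in R^{t'}$. The same comparison of two runs shows that the data at $H$ determine this verdict.
\end{proof}

\subsection{Design of the controller}

Fix an $\eps$-plant, let $m=\lceil2/\eps\rceil$, and write $y=g(x(\cdot))$. Since $1/m\ge\eps/3$, each cell $[c/m,(c+1)/m)$ contains a sampling instant. At the first one, form the signal $\lambda_c$ whose $i$th component is the closed cell if $g_i(x)\ge1/m$, and is empty otherwise. The Lipschitz bound gives
\begin{equation}\label{eq:sandwich}
[y-\eps]\ \subseteq\ \bigcup_c\lambda_c\ \subseteq\ [y].
\end{equation}

Let $A_0$ be the residual of the empty history at time $0$, and let $A_{j+1}=\delta_j(A_j,x(t_j))$. If $t_j$ is the first sample in cell $c$, we set
\[
\delta_j(A,x)=\{v\text{ a future at }(c+1)/m:\ \lambda_c\cup v\in A\}.
\]
Otherwise $\delta_j(A,x)=A$. Each $A_j$ lies in $\mathcal R_m(t)$ for a grid time $t$ depending only on $j$. Moreover, $A_\ell$ contains the empty future if and only if $\bigcup_c\lambda_c\models\varphi$.

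We define sets of plant states backward in time. Let $\mathbb X_\ell(A)=\mathbb R^{n_x}$ if $A$ contains the empty future, and $\mathbb X_\ell(A)=\emptyset$ otherwise. Let $\mathcal U_j(x,A)$ be the set of input segments that, for every disturbance, lead from $x$ at $t_j$ into $\mathbb X_{j+1}(\delta_j(A,x))$ at $t_{j+1}$. Put
\[
\mathbb X_j(A)=\{x:\mathcal U_j(x,A)\ne\emptyset\}.
\]
The constraint $u\in\mathcal U_j$ plays the role of a sampled barrier condition.

\begin{proposition}\label{prop:control}
If some controller enforces $\varphi$ with margin $\eps$, then $x_0\in\mathbb X_0(A_0)$. If $x_0\in\mathbb X_0(A_0)$, then:
\begin{itemize}
\item[(a)] The constraint $u\in\mathcal U_j(x(t_j),A_j)$ remains feasible when it is obeyed, and obeying it enforces $\varphi$.
\item[(b)] If each $\mathcal R_m(t)$ is partitioned into at most $N$ chains, a controller with $N$ states enforces $\varphi$.
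\end{itemize}
\end{proposition}

\begin{proof}
If $x(t_j)\notin\mathbb X_j(A_j)$, then for each input some disturbance gives $x(t_{j+1})\notin\mathbb X_{j+1}(A_{j+1})$. Hence, if $x_0\notin\mathbb X_0(A_0)$, every controller has a trajectory for which $\bigcup_c\lambda_c$ violates $\varphi$. By \eqref{eq:sandwich}, this trajectory does not have margin $\eps$. Part (a) follows by forward induction and \eqref{eq:sandwich}.

For (b), we adapt the argument of \cite{cfh}. The memory $z_j$ is the index of a chain, initially the one containing $A_0$. The invariant is that this chain has a member $A\subseteq A_j$ with $x(t_j)\in\mathbb X_j(A)$. The controller takes the least member $\hat A$ of the chain with $x(t_j)\in\mathbb X_j(\hat A)$. This uses only $j$, $z_j$, and $x(t_j)$, and the invariant gives $\hat A\subseteq A_j$. It applies an input from $\mathcal U_j(x(t_j),\hat A)$ and stores the index of the chain containing $\delta_j(\hat A,x(t_j))$. Since $\delta_j$ preserves inclusions, the invariant is maintained. At $j=\ell$ it shows that $A_\ell$ contains the empty future, and \eqref{eq:sandwich} completes the proof.
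\end{proof}

\subsection{The overall result}

\begin{theorem}\label{thm:main}
Let $\varphi$ be as in \eqref{eq:syntax}. Its timer dimension $d$ is computable. As $\eps\to0$, if $d<\infty$, then
\[
N_c(\eps)=\Theta\big(\eps^{-\max\{d-1,0\}}\big),\qquad N_m(\eps)=\Theta\big(\eps^{-d}\big).
\]
If $d=\infty$, then both $N_c(\eps)$ and $N_m(\eps)$ are $2^{\Theta(1/\eps)}$. In particular, $N_c$ is bounded if and only if $d\le1$.
\end{theorem}

\begin{proof}
Computability is Lemma~\ref{lem:finite}(c). By \eqref{eq:sandwich}, the recursion for $A_j$ is a valid monitor. All upper bounds now follow from Propositions~\ref{prop:count}(a) and~\ref{prop:control}. For the lower bounds we may assume $d\ge1$.

\emph{Step 1: From signals to Lipschitz functions.} Let now $m=\lfloor1/(4C\eps)\rfloor$ and $\Delta=1/m$. For a signal $\sigma$, define
\[
y_i^\sigma(s)=\max\{\eps-\dist(s,\sigma_i),-\eps\}.
\]
These functions are $1$-Lipschitz with values in $[-\eps,\eps]$, and $y^{\sigma\cup\sigma'}=\max\{y^\sigma,y^{\sigma'}\}$. Since $[y^\sigma-\eps]=\sigma$, the function $y^\sigma$ has margin $\eps$ whenever $\sigma\models\varphi$.

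If $\sigma$ lies on $\mathbb Z/(Cm)$ and violates $\varphi$, then $y^\sigma$ violates $\varphi$. Indeed, $[y^\sigma]$ is the $\eps$-neighborhood of $\sigma$ in $[0,H]$, and $\eps$ is less than half a grid step. For every $\eps'\in(0,\eps)$, a warp fixing the grid maps this neighborhood to the $\eps'$-neighborhood. If it satisfied $\varphi$, then so would $\sigma$, by Lemma~\ref{lem:basic}(b,c).

Apply Proposition~\ref{prop:count}(b) with $r=d$ and $n=\lfloor m/(C'd)\rfloor$ if $d<\infty$. Apply it with $n=2$ and $r=\lfloor m/(2C')\rfloor$ if $d=\infty$. Since $2\eps\le\Delta/2$:
\begin{itemize}
\item[(i)] the functions $y^p$ of these histories agree outside $(\Delta,t-\Delta)$;
\item[(ii)] for every future $v$ at $t$, $y^v=-\eps$ on $[0,t-\Delta/2]$.
\end{itemize}

\emph{Step 2: Monitors.} By Lemma~\ref{lem:finite}(d), any two of the histories, $p$ and $p'$, are distinguished by a future $v$ on $\mathbb Z/(Cm)$. By Step 1, a monitor must give different verdicts on $y^{p\cup v}$ and $y^{p'\cup v}$. These functions agree from $t-\Delta$ on, and before that time they equal $y^p$ and $y^{p'}$. The monitor's states at time $t-\Delta$ must therefore differ. Hence $N_m(\eps)\ge n^r$.

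\emph{Step 3: A plant.} Let $p_1,\dots,p_K$ give the antichain, so that $K\ge n^{r-1}/r$. We show that $N_c(\eps)\ge K$, and may assume $K\ge2$. We realize the three-stage game of \cite{cfh} by a differential equation. For $\beta\ne\gamma$, choose
\[
v_{\gamma\beta}\in R_t(p_\gamma)\setminus R_t(p_\beta)
\]
on $\mathbb Z/(Cm)$. Let $v_{\gamma\gamma}$ be any one of the futures $v_{\gamma\beta}$.

Let $I_1=(0,\Delta)$, and let $I_2,I_3,I_4$ be the consecutive thirds of $(t-\Delta,t-\Delta/2)$. The state is $(\tau,\xi,\zeta)$, initially zero, and
\[
\dot\tau=1,\quad\dot\xi=\chi_1(\tau)w,\quad\dot\zeta=\chi_2(\tau)u,\quad|u|,|w|\le1.
\]
The functions $\chi_1,\chi_2$ are smooth and nonnegative. The first vanishes outside $I_1\cup I_2\cup I_4$ and has integral $K$ on each of these intervals. The second vanishes outside $I_3$ and has integral $K$. The sampling instants have gaps at most $\eps/3$ and include the endpoints of the four intervals.

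Let $D_\alpha$ be the set of reals for which $\alpha$ is a nearest point of $\{1,\dots,K\}$, and put $\kappa_\alpha=4\eps\dist(\cdot,D_\alpha)$. At every real number some $\kappa_\alpha$ vanishes, and $\kappa_\alpha(\beta)\ge2\eps$ for indices $\beta\ne\alpha$. Define, componentwise, $g=\max\{P,Q\}$, where
\begin{align*}
P&=\max_\alpha\big(y^{p_\alpha}(\tau)-\kappa_\alpha(\xi)\big),\\
Q&=\min_\gamma\Big(\kappa_\gamma(\zeta)+\max_\beta\big(y^{v_{\gamma\beta}}(\tau)-\kappa_\beta(\xi)\big)\Big).
\end{align*}
By (i) and (ii), $g$ does not depend on $(\xi,\zeta)$ on the four intervals. Outside them, $(\xi,\zeta)$ does not move. So each $g_i$ is $1$-Lipschitz along trajectories, and we have an $\eps$-plant.

\emph{Step 4: Controllers.} An unrestricted controller finds $\alpha$ with $\xi(\Delta)\in D_\alpha$ and steers $\zeta$ to $\alpha$ during $I_3$. After $I_4$, $\xi$ stays in some $D_\beta$. Then $P\ge y^{p_\alpha}$ and $Q\ge y^{v_{\alpha\beta}}$ at all times. Since $p_\alpha\cup v_{\alpha\beta}\models\varphi$, this controller enforces $\varphi$ with margin $\eps$.

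Now take a controller with fewer than $K$ states. For each $\alpha$, let the disturbance steer $\xi$ to $\alpha$ during $I_1$ and back to $0$ during $I_2$. At the start of $I_3$, the plant state is the same for all $\alpha$, and two values of $\alpha$ give the same memory state. Both runs end $I_3$ with the same $\zeta$, which lies in some $D_\gamma$. One of the two values, say $\alpha$, differs from $\gamma$. In that run, let the disturbance steer $\xi$ to $\alpha$ during $I_4$. Then $P=y^{p_\alpha}$ and $Q\le y^{v_{\gamma\alpha}}$ at all times. Since $v_{\gamma\alpha}\notin R_t(p_\alpha)$, Step 1 shows that $\varphi$ is violated.

Thus $N_c(\eps)\ge n^{r-1}/r$. With $m=\Theta(1/\eps)$ and the choices of $n$ and $r$ in Step 1, all lower bounds follow.
\end{proof}

\begin{remark}[Scope of the lower bounds]
The plant in Step 3 has three states, and its gains and predicate functions depend on $\varphi$ and $\eps$. A particular plant may need less memory. On the other hand, Theorem~\ref{thm:main} puts no condition on how the memory is updated. It therefore also covers sampled implementations that store entry times into reachable sets, as in \cite{ytd}, with finite precision.
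\end{remark}

\subsection{Computational complexity}

For $d<\infty$, the construction of Sec.~III-F computes $O(\eps^{-d})$ one-step backward reachable sets per sampling instant, all in the original state space. The cost of computing and representing these sets depends on the plant and is not counted in $N_c$. Online, the controller carries $\max\{d-1,0\}\log_2(1/\eps)+O(1)$ bits.

The algorithm for $d$ uses first-order types, and we do not claim that it is efficient. The following test is often enough to establish finiteness.

\begin{proposition}
Suppose every predicate occurrence lies in one of the subformulas $\mathsf O^j_{[a_j,b_j]}\psi_j$, where $\mathsf O^j\in\{\F,\G\}$, $a_j<b_j$, and $\psi_j$ has no temporal operator. Then $d\le2\sum_j\big(1+H/(b_j-a_j)\big)$.
\end{proposition}

\begin{proof}
Given a history at $t$, let $T_j\subseteq[0,t)$ be the set where $\psi_j$ is true if $\mathsf O^j=\F$, and where it is false if $\mathsf O^j=\G$. The history affects the $j$th subformula only through the set $T_j-[a_j,b_j]$ and the label at $t$. This set lies in $[-b_j,H-a_j]$, and each of its components has length at least $b_j-a_j$. Apply Remark~\ref{rem:upper} to the endpoints of these components.
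\end{proof}

\section{Case Studies}

Upper bounds on $d$ below use Remark~\ref{rem:upper}, with the label at $t$ among the warp-invariant data. Lower bounds use Lemma~\ref{lem:support}(b). Components of a signal that are not mentioned are empty.

\subsection{Non-nested tasks and patrols}

For a Boolean combination of non-nested formulas, a history contributes only whether each formula has already been fulfilled or violated. Hence $d=0$.

Consider $\bigwedge_{i=1}^r\G_{[0,T]}\F_{[0,c_i]}\mu_i$ with integers $T,c_i\ge1$. A window starting no later than the last visit to $\mu_i$ is decided by the history, and a later window by the future. So $d\le r$. Conversely, take $t=1$ and $p_i=\{s_i\}$ with distinct $s_i\in(0,1)$. The future with $v_i=[s_i+c_i,H]$ for all $i$ is accepted, and it is rejected if any $s_i$ moves earlier. Hence $d=r$ and $N_c(\eps)=\Theta(\eps^{-(r-1)})$.

\subsection{The specifications of Yu, Tan, and Dimarogonas}

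The running example of \cite{ytd} is
\[
\F_{[0,15]}\big(\G_{[2,10]}\mu_1\vee\mu_2\Un_{[5,10]}\mu_3\big).
\]
Unless the task is already fulfilled, the history matters only through its label at $t$ and the starts of the components of $p_1$ and $p_2$ that contain $t$. So $d\le2$. Take $t=4$, $p_1=[\alpha,4]$, and $p_2=[\beta,4]$ with $3<\alpha<\beta<4$. The future $v_1=[4,\alpha+8]$ is accepted, but not if $\alpha$ increases. The future $v_2=[4,\beta+5]$, $v_3=\{\beta+5\}$ is accepted, but not if $\beta$ increases. Hence $d=2$. Two timers decide this formula without approximating the until operator, and $N_c(\eps)=\Theta(1/\eps)$.

Their larger benchmark is
\begin{multline*}
\G_{[0,1]}\F_{[2,3]}\mu_1\wedge\F_{[6,7]}\G_{[1,2]}\mu_2\wedge\F_{[13,14]}(\mu_3\Un_{[1,4]}\mu_1)\\
\wedge\G_{[0,20]}\neg\mu_4\wedge\F_{[15,20]}\mu_5,
\end{multline*}
with $\neg\mu_4$ read as in Remark~\ref{rem:neg}. By the preceding arguments, each nested conjunct needs at most one stored time, and only for $t$ in $[2,4]$, $[7,9]$, and $[13,18]$, respectively. These windows are disjoint, so $d\le1$. For equality, take $t=3$, $p_1=\{s\}$ with $2<s<3$, and $v_1=[s+1,H]$, with all other literals true throughout. This signal satisfies the formula, but not if $s$ moves earlier in the history. Hence $d=1$, and a number of feedback laws independent of $\eps$ suffices.

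\subsection{A depth-two formula of infinite dimension}

Compare
\[
\F_{[0,1]}(\mu_1\wedge\G_{[0,2]}\mu_2)\quad\text{and}\quad\F_{[0,1]}(\mu_1\wedge\G_{[1,2]}\mu_2).
\]
For the first formula, unless it is already fulfilled, it is enough to store the earliest $s\in p_1\cap[0,1]$ with $[s,t]\subseteq p_2$. The choice $t=1$, $p_1=\{s\}$, $p_2=[0,1]$, and $v_2=[1,s+2]$ shows that any $s\in(0,1)$ can be critical. So $d=1$.

The second formula is dual to the bounded-response example of \cite{mnp05}. Take $t=1$ and $p_1=\{s_1,\dots,s_r\}\subset(0,1)$. The future $v_2=[s_j+1,s_j+2]$ is accepted, and it is rejected if $s_j$ moves slightly. All $r$ phases are critical, so $d=\infty$. Changing one time bound thus raises the worst-case controller memory from a constant number of states to $2^{\Theta(1/\eps)}$.

\section{Conclusions}

For bounded negation-free STL with closed rational intervals, one computable number determines the timers needed for exact online evaluation and the growth of the memory needed for robust monitoring and worst-case control. When it is finite, stored times give memory of optimal order, and state feedback removes one of them if any are needed. When it is infinite, the required number of bits has the same order as a sampled record of the predicates. The corresponding questions for unbounded horizons, and for predicates with prescribed relations between them, are not settled here.

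\end{document}
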